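# Stability of Economic Model Predictive Control at Regular Interior References without Strict Dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability theorems for nonlinear economic model predictive control (EMPC) assume strict dissipativity, which often fails when the cost does not depend on the state. This paper shows that strictness can be dropped for smooth systems with compact constraints. The reference may be steady, periodic or aperiodic. It must lie in the interior of the state constraints, satisfy the first-order optimality conditions, and meet a one-step regularity condition. The latter holds, for example, for rapidly sampled control-affine plants with a cost that is strongly convex in the input. The controller uses the unmodified stage cost with either a strictly decreasing terminal cost, or a terminal equality constraint and sufficiently many inputs per update. We prove that every closed-loop solution either converges to the reference or saves an unbounded amount relative to it. Plain dissipativity therefore gives convergence from every feasible state. A locally controllable reference is asymptotically stable at all admissible horizons if and only if no detour from it is cheaper. If a periodic problem has a cheaper detour, every sufficiently long horizon strictly improves the average cost. Under additional second-order conditions, we also obtain exponential stability and the asymptotics of the closed-loop poles at a steady state.

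## 1. Introduction

Economic model predictive control (EMPC) computes its input by minimising an operating cost, such as pumping energy or fuel, over a moving horizon. Such a cost need not be smallest at the desired operating regime, so stability requires a separate argument.

The standard argument rests on strict dissipativity (Angeli et al., 2012; Amrit et al., 2011). Dissipativity expresses that the reference is an optimal way to operate the plant, and strictness adds that every other way is worse. Arastou, Wang and Weyer (2026) pointed out that the second requirement is unsuitable for state-independent costs. In a water distribution network (WDN), for example, a continuum of tank levels has the same optimal cost. They assumed strictness with respect to the set of optimal steady states and obtained convergence to this set. For Lyapunov stability they added a state penalty, accepted a loss of performance, and assumed strict dissipativity of the modified problem. The same obstacle arises with fuel costs in spacecraft control (Maier et al., 2026).

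This raises the question of whether strictness is needed at all. For regular interior references and the terminal conditions of Section 2, it is not. The main contributions are:

- A strict performance bound for nonlinear, nonconvex EMPC that uses no dissipativity: time spent away from the reference always earns a definite saving (Theorem 1);
- Asymptotic stability under plain dissipativity and, under local controllability, a necessary and sufficient condition for stability at all admissible horizons (Theorems 2 and 3);
- Under second-order conditions, exponential stability and a universal law for the slow closed-loop poles at a steady state (Theorems 4 and 5).

Angeli et al. (2012) proved that EMPC with a terminal constraint is on average no worse than the reference. Their bound allows the closed loop to stay away from the reference without any benefit. It also allows the controller to postpone a profitable manoeuvre for ever, as in the example of Müller and Grüne (2016) for EMPC without terminal conditions. In our setting, Theorem 1 excludes the first behaviour, and Corollary 1 excludes the second for periodic problems.

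Dissipativity is known to characterise optimal steady-state operation under controllability assumptions (Willems, 1972; Müller et al., 2015). For stability, strictness is assumed in the periodic theory (Zanon et al., 2017; Mair et al., 2026), the time-varying theory (Risbeck and Rawlings, 2020), and recent work on terminal costs (Grüne and Zanon, 2026). Detectability plays the same role for semidefinite costs (Grimm et al., 2005). When these properties fail, convergence is usually enforced by changing the cost or adding average constraints (Müller et al., 2014). Strictness is closely tied to the turnpike property (Grüne and Müller, 2016) and to the stability of infinite-horizon optimal solutions (Faulwasser and Kellett, 2021). Our results do not conflict with these, because the stabilising effect found here can vanish as the horizon tends to infinity.

The closest precedents concern linear systems. Kleinman (1970, 1974) and Kwon and Pearson (1978) stabilised them by minimum-energy receding horizon control, and Rawlings et al. (2008) obtained convergence from convexity. Monotonicity of the value function in the horizon is the basis of the fake Riccati technique (Poubelle et al., 1988) and its nonlinear version (Magni and Sepulchre, 1997). We show that this monotonicity is strict away from the reference, because an optimal plan cannot merge with the reference in finite time. That minimisers cannot merge is a classical variational idea (see Aubry and Le Daeron, 1983). To our knowledge, it has not been used to remove strictness from nonlinear EMPC.

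Section 2 states the problem, and Section 3 contains the main results. Section 4 treats active state constraints, Section 5 considers a nonlinear WDN, and Section 6 concludes.

## 2. Problem Statement

Consider the system

$$x_{t+1}=f_t(x_t,u_t),\qquad t\in\mathbb Z, \tag{1}$$

with stage cost $\ell_t(x,u)$, and write $z=(x,u)$. A trajectory is *admissible* if its states lie in $\mathcal X\subset\mathbb R^n$ and its inputs lie in $\mathcal U\subset\mathbb R^m$.

**Assumption 1.** $\mathcal X$ is compact, and $\mathcal U$ is compact and convex. The functions $f_t$ and $\ell_t$ are continuously differentiable on $\mathbb R^{n+m}$. On compact sets, they and their derivatives are bounded and equicontinuous, uniformly in $t$.

Fix an admissible *reference* $\bar z_t=(\bar x_t,\bar u_t)$, $t\in\mathbb Z$, and put $e_t=x_t-\bar x_t$. We subtract constants so that $\ell_t(\bar z_t)=0$. Costs are thus measured relative to the reference. The problem is *periodic* if $f_t$, $\ell_t$ and $\bar z_t$ have a common period $T$; a steady state is the case $T=1$. All terms $o(\cdot)$ and $O(\cdot)$, and all neighbourhoods of the reference, are uniform in $t$. The constant $C$ may change from line to line.

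For given vectors $p_t$, define the Hamiltonian and its stationarity residual by

$$H_t(z)=\ell_t(z)+p_{t+1}^\top f_t(z),\qquad r_t(z)=\max_{w\in\mathcal U}\nabla_uH_t(z)^\top(u-w)\ge0. \tag{2}$$

**Assumption 2.** The states $\bar x_t$ are bounded away from the boundary of $\mathcal X$, and there is a bounded sequence $p_t$ with

$$\nabla_xH_t(\bar z_t)=p_t,\qquad r_t(\bar z_t)=0. \tag{3}$$

These are the usual first-order conditions. Input constraints may be active.

**Assumption 3 (regularity).** For every $\epsilon>0$ there is a $\delta>0$ such that, for all $t$ and all $z\in\mathcal X\times\mathcal U$,

$$|f_t(z)-\bar x_{t+1}|+r_t(z)\le\delta\quad\Longrightarrow\quad|z-\bar z_t|\le\epsilon .$$

For a periodic problem with periodic $p_t$, this says that $\bar z_t$ is the only solution of $f_t(z)=\bar x_{t+1}$, $r_t(z)=0$. It involves neither a horizon nor a storage function. Proposition 2 verifies it for three classes of systems.

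**Definition 1.** The reference is *locally controllable in $\nu_c$ steps* if, for all $t$ and all small $e,e'$, some admissible trajectory leads from $\bar x_t+e$ at time $t$ to $\bar x_{t+\nu_c}+e'$ at time $t+\nu_c$ with

$$|z_k-\bar z_k|=O(|e|+|e'|),\qquad \nabla_uH_k(\bar z_k)^\top(u_k-\bar u_k)=0.$$

The last condition is automatic if $\bar u_k$ is interior. For a periodic problem with box constraints, local controllability follows from the inverse function theorem if the linearisation is reachable through the unsaturated inputs.

We have $\ell_k(z_k)=H_k(z_k)-H_k(\bar z_k)-p_{k+1}^\top e_{k+1}$. Expanding $H_k$ with (3) and summing shows that the trajectory in Definition 1 costs

$$p_t^\top e-p_{t+\nu_c}^\top e'+o(|e|+|e'|). \tag{4}$$

The remainder is quadratic if the derivatives are uniformly Lipschitz.

The EMPC problem at time $t$ is

$$
\begin{aligned}
V_N(t,x)=\min\ &\sum_{k=0}^{N-1}\ell_{t+k}(z_{k|t})+V^f_{t+N}(x_{N|t})\\
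\text{subject to }\ &x_{0|t}=x,\quad x_{k+1|t}=f_{t+k}(z_{k|t}),\\
&z_{k|t}\in\mathcal X\times\mathcal U,\quad x_{N|t}\in\mathcal X^f_{t+N}.
\end{aligned} \tag{5}
$$

A feasible point of (5) is called a *plan*. We set $V_N=\infty$ where there is none, and $V_0=V^f$ on the terminal set.

**Assumption 4.** One of the following terminal conditions is used.

**(TC)** The sets $\mathcal X^f_t\subseteq\mathcal X$ are compact and contain a neighbourhood of the reference. The functions $V^f_t$ are continuous and uniformly bounded, with $V^f_t(\bar x_t+e)=p_t^\top e+o(|e|)$. A feedback $\kappa_t:\mathcal X_t^f\to\mathcal U$ keeps the state in the terminal sets, makes it converge to the reference, and satisfies

$$\ell_t(x,\kappa_t(x))+V^f_{t+1}(f_t(x,\kappa_t(x)))-V^f_t(x)\le-\alpha(|x-\bar x_t|) \tag{6}$$

for some $\alpha\in\mathcal K$. In this case put $\nu=0$.

**(TE)** $\mathcal X^f_t=\{\bar x_t\}$, $V^f_t=0$, and the reference is locally controllable. In this case put $\nu=\nu_c$ and $\kappa_t(\bar x_t)=\bar u_t$.

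**Remark 1.** The margin in (6) is a design choice and needs no dissipativity. Consider a steady state with interior input, constant $p$, $C^2$ data and a stabilisable linearisation $(A,B)$. Choose $K$ so that $A_K=A+BK$ is Schur, and solve $A_K^\top PA_K-P=-I$. Under $u=\bar u+Ke$, (3) gives $\ell(z)+p^\top(f(z)-x)=O(|e|^2)$. For large $c$, the function $V^f=p^\top e+c\,e^\top Pe$ therefore satisfies (TC) on a small ellipsoid, with $\alpha(s)=s^2$. This is essentially the construction of Amrit et al. (2011). The periodic case uses a periodic Lyapunov equation.

At each update, the controller applies the first $M$ inputs of an arbitrary global minimiser of (5). The horizons are *admissible* if

$$M\ge\max\{1,\nu\},\qquad N\ge M+\nu. \tag{7}$$

Under (TC), this includes ordinary one-step EMPC with any $N\ge1$.

**Definition 2.** The reference is *asymptotically stable* if, for every $\epsilon>0$, there is a $\delta>0$, independent of $t_0$, with the following property. Every closed-loop solution with $|e_{t_0}|\le\delta$ satisfies $|z_t-\bar z_t|\le\epsilon$ for all $t\ge t_0$, and $z_t-\bar z_t\to0$.

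**Definition 3.** The system is *dissipative* if there are uniformly bounded functions $\lambda_t:\mathcal X\to\mathbb R$ with $\lambda_t(\bar x_t)=0$ such that every admissible step satisfies

$$\lambda_{t+1}(f_t(z))-\lambda_t(x)\le\ell_t(z). \tag{8}$$

The storage function is *continuous at the reference* if $\lambda_t(\bar x_t+e)=o(1)$ as $e\to0$.

Strict dissipativity would subtract a positive definite term from the right-hand side of (8).

**Example 1.** Let $x_{t+1}=-x_t+u_t$, $\ell(u)=u^2$ and $\mathcal X=\mathcal U=[-1,1]$. The origin is the only optimal steady state, and (8) holds with $\lambda=0$. The oscillation $x_t=(-1)^tx_0$ costs nothing, so no storage function gives strictness, even with respect to the set of optimal steady states. (The strictness asserted for linear systems in Proposition 4 of Arastou et al. (2026) thus needs a further hypothesis.) Nevertheless, one-step EMPC with $x_{N|t}=0$ gives $x_{t+1}=-(1-1/N)x_t$, which is asymptotically stable. The next section shows that this depends on neither linearity nor convexity.

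## 3. Asymptotic Performance and Stability Analysis

We first strengthen the classical performance bound. We then use it to characterise stability, and finally study the rate of convergence.

### 3.1 Recursive feasibility and a strict performance bound

For an optimal plan at an update time $t$, define its deviation and the gain from the next optimisation by

$$D_t=\max_{0\le k<N}|z_{k|t}-\bar z_{t+k}|,\qquad g_t=V_{N-M}(t+M,x_{t+M})-V_N(t+M,x_{t+M}).$$

If $D_t\to0$, then the terminal deviation and the cost of the plan also tend to zero.

**Proposition 1.** *Let Assumptions 1, 2 and 4 and (7) hold.*

*(a) The scheme is recursively feasible, $g_t\ge0$, and*

$$V_N(t+M,x_{t+M})-V_N(t,x_t)=-\sum_{k=t}^{t+M-1}\ell_k(z_k)-g_t. \tag{9}$$

*Under (TC), $g_t\ge\alpha(|x_{N|t}-\bar x_{t+N}|)$.*

*(b) There is a nondecreasing function $\omega(s)=o(s)$ such that, for all $j\ge\nu$ and all small $e$,*

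$$V_j(t,\bar x_t+e)\le p_t^\top e+\omega(|e|). \tag{10}$$

**Proof.** Appending a step of $\kappa$ to a plan keeps it feasible and does not increase its cost. Hence $V_{j+1}\le V_j$, which gives recursive feasibility and $g_t\ge0$. Under (TC), the first appended step lowers the cost by at least the amount in (6). Identity (9) is the principle of optimality. For $j=\nu$, (10) follows from (TC), or from (4) with $e'=0$. It extends to $j>\nu$ by monotonicity. $\square$

The usual analysis discards $g_t$ in (9). The following lemma allows us to bound it from below.

**Lemma 1.** *Let Assumptions 1–4 hold and fix $N\ge\nu$. Consider a sequence of plans, with arbitrary initial times and states, whose costs exceed the optimal values by amounts tending to zero. Suppose that the deviations from the reference of the terminal state and of the last $\nu$ state-input pairs tend to zero. Then the deviations of all $N$ pairs tend to zero.*

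**Proof.** We use backward induction on $k=N-\nu-1,\dots,0$ and suppress the index of the sequence. Let $\eta\to0$ be the excess of the cost over the optimal value. Put $s=t+k$, $z=(x,u)=z_{k|t}$ and $d=f_s(z)-\bar x_{s+1}$. By the induction hypothesis, $d\to0$, and the cost $J$ of the plan from step $k+1$ onwards tends to zero.

Let $w$ attain the maximum defining $r_s(z)$. For a small fixed $\tau>0$, put

$$u^\tau=u+\tau(w-u)\in\mathcal U,\qquad d^\tau=f_s(x,u^\tau)-\bar x_{s+1}.$$

Eventually $|d^\tau|\le C\tau$, with $C$ independent of $\tau$. Keep the first $k$ steps of the plan, apply $u^\tau$, and continue optimally. Since $N-k-1\ge\nu$ steps remain, (10) shows that this is feasible and bounds the cost of the continuation. Comparing the two plans gives

$$\ell_s(z)+J-\eta\le\ell_s(x,u^\tau)+p_{s+1}^\top d^\tau+\omega(C\tau).$$

By (2),

$$\ell_s(x,u^\tau)-\ell_s(z)+p_{s+1}^\top(d^\tau-d)=H_s(x,u^\tau)-H_s(z)=-\tau r_s(z)+o(\tau),$$

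where the remainder is uniform along the sequence by Assumption 1. Therefore

$$\tau r_s(z)\le\eta-J+p_{s+1}^\top d+o(\tau).$$

Take the upper limit along the sequence, divide by $\tau$, and let $\tau\to0$. This gives $r_s(z)\to0$. Since also $d\to0$, Assumption 3 gives $z-\bar z_s\to0$. $\square$

The lemma does not require unique minimisers or a continuous value function. State constraints may be active along the plans.

**Theorem 1.** *Let Assumptions 1–4 and (7) hold. There is a $\rho\in\mathcal K$, depending on the horizons, such that every optimal plan satisfies*

$$g_t\ge M\rho(D_t). \tag{11}$$

*Consequently, there is a constant $C$ such that, for every closed-loop solution and every $t_1\ge t_0$,*

$$\sum_{t=t_0}^{t_1}\ell_t(z_t)\le C-\sum_{t=t_0}^{t_1}\rho(|z_t-\bar z_t|). \tag{12}$$

*In particular, $z_t-\bar z_t\to0$ or the accumulated cost relative to the reference tends to $-\infty$.*

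**Proof.** Take any sequence of optimal plans with $g_t\to0$. We claim that $D_t\to0$.

Under (TC), Proposition 1(a) shows that the terminal deviations tend to zero. Lemma 1 with $\nu=0$ proves the claim.

Under (TE), delete the first $M$ steps of each plan and append $M$ steps of the reference. The resulting plan at time $t+M$ exceeds the optimal value by exactly $g_t$, and its last $M\ge\nu$ pairs lie on the reference. By Lemma 1, all its deviations tend to zero. These include the deviations of the last $N-M\ge\nu$ pairs of the original plan. A second application of Lemma 1, now to the original plans, proves the claim.

It follows that $\gamma(s)=\min\{1,\inf\{g_t:D_t\ge s\}\}$, with the infimum taken over all optimal plans, is positive for $s>0$. It is also nondecreasing. Hence $\rho(s)=M^{-1}\int_0^s\exp(-\tau)\gamma(\tau)\,d\tau$ is of class $\mathcal K$ and satisfies (11).

Summing (9) gives (12), because the stage cost and the finite values of $V_N$ are bounded. If the series on the right of (12) converges, then $z_t-\bar z_t\to0$. Otherwise the left-hand side tends to $-\infty$. $\square$

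### 3.2 Asymptotic stability with the unmodified stage cost

Dissipativity bounds the total saving, so it excludes the second alternative in Theorem 1.

**Theorem 2.** *Let Assumptions 1–4 and (7) hold, and let the system be dissipative. Then every closed-loop solution from a feasible state converges to the reference. If the storage function is continuous at the reference, then the reference is asymptotically stable.*

**Proof.** At the update times, put $W_t=V_N(t,x_t)+\lambda_t(x_t)$. By (8), (9) and (11),

$$W_{t+M}-W_t\le-g_t\le-M\rho(D_t).$$

Since $W_t$ is bounded, $D_t\to0$. This proves convergence and gives $V_N(t,x_t)\to0$. If the storage function is continuous at the reference, then $W_t\to0$, and hence

$$M\sum_{j\ge0}\rho(D_{t_0+jM})\le W_{t_0}. \tag{13}$$

By (10), states near the reference are feasible and $W_{t_0}\le o(1)$ as $e_{t_0}\to0$. Stability follows from (13). $\square$

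For the converse, call a finite admissible trajectory a *detour* if it starts at $\bar x_s$ at some time $s$ and ends at $\bar x_{s'}$ at a time $s'\ge s$. The reference is *minimal* if no detour has negative cost. Let $\mathcal C_t$ be the set of states that detours visit at time $t$.

**Theorem 3.** *Let Assumptions 1–4 hold, let the reference be locally controllable, and fix $M\ge\max\{1,\nu\}$. The following statements are equivalent.*

*(a) The reference is asymptotically stable for every $N\ge M+\nu$.*

*(b) For infinitely many $N$, the reference is a closed-loop solution from every initial time.*

*(c) The reference is minimal.*

*(d) There are functions $\lambda_t:\mathcal C_t\to\mathbb R$ with $\lambda_t(\bar x_t)=0$ that satisfy (8) for all admissible steps from $\mathcal C_t$ to $\mathcal C_{t+1}$.*

*If they hold, every closed-loop solution from a feasible state in $\mathcal C_{t_0}$ converges to the reference.*

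**Proof.** *(a)⇒(b).* Apply Definition 2 with $e_{t_0}=0$.

*(b)⇒(c).* Take an admissible $N$ as in (b) and any $t$. By (9), the bounded sequence $v_j=V_N(t+jM,\bar x_{t+jM})$ satisfies $v_{j+1}=v_j-g_{t+jM}$. The gains therefore tend to zero. By (11), so do the deviations of the optimal plans, and hence $v_j\to0$. As $v_j$ is nonincreasing, $V_N(t,\bar x_t)=v_0\ge0$. A detour of length at most $N$, continued along the reference, is a plan with the same cost. This cost is thus nonnegative, and $N$ can be arbitrarily large.

*(c)⇒(d).* We use the required supply of Willems (1972). Let $\lambda_t(x)$ be the infimum of the costs of admissible trajectories that start on the reference and arrive at $x$ at time $t$. For $x\in\mathcal C_t$, such a trajectory exists, and so does a continuation back to the reference. By (c), $\lambda_t(x)$ is at least minus the cost of this continuation. Thus $\lambda_t$ is finite and $\lambda_t(\bar x_t)=0$. Appending one step proves (8).

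*(d)⇒(a).* By local controllability, the sets $\mathcal C_t$ contain a neighbourhood of the reference. Sum (8) along the trajectories of Definition 1, once leaving the reference and once returning to it. By (4),

$$\lambda_t(\bar x_t+e)=-p_t^\top e+o(|e|). \tag{14}$$

Take a plan from $x\in\mathcal C_t$ and prolong it with $\kappa$. The prolonged trajectory converges to the reference. Every initial segment of it is therefore part of a detour, so it stays in the sets $\mathcal C_s$. Prolongation does not increase the cost. By (8), the plan therefore costs at least

$$\lim_{s\to\infty}\big[\lambda_s(x_s)+V^f_s(x_s)\big]-\lambda_t(x)=-\lambda_t(x).$$

Hence a closed-loop solution from $\mathcal C_{t_0}$ stays in these sets and has $W_t\ge0$. Summing the decrease of $W_t$ gives (13), which proves convergence. Stability follows from (10), (13) and (14). $\square$

For periodic problems, failure of minimality also has a definite consequence.

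**Corollary 1.** *Under the assumptions of Theorem 3, suppose that the problem is periodic and the reference is not minimal. For every sufficiently large $N$ there is a $\gamma_N>0$ such that every closed-loop solution satisfies*

$$\limsup_{K\to\infty}\frac1K\sum_{t=t_0}^{t_0+K-1}\ell_t(z_t)\le-\gamma_N .$$

**Proof.** Take a detour of length $L$ and cost $-2\epsilon<0$, and an admissible $N\ge\nu_c+T+L$. From a state near the reference, steer to the reference, follow it until the phase of the detour, make the detour, and follow the reference again. By (4), this plan costs at most $-\epsilon$. An optimal plan with small $D_t$ would start at such a state and cost more than $-\epsilon$, which is impossible. Hence $D_t\ge\delta$ for some $\delta>0$ and all optimal plans. Now (9) and (11) give the result with $\gamma_N=\rho(\delta)$. $\square$

**Remark 2.** In a periodic problem, a reference with the least average cost among all periodic trajectories is minimal. Indeed, a cheaper detour could be padded to a multiple of $T$ and repeated. Theorem 3 then applies without a search for a storage function. For a time-invariant problem with a nonconstant optimal orbit, it gives convergence with the prescribed phase. Strictness with respect to that phase is impossible, since the shifted orbit is equally cheap.

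### 3.3 Regular systems and the rate of convergence

Write $e=x-\bar x_t$ and $v=u-\bar u_t$. A quantitative form of regularity is that, on $\mathcal X\times\mathcal U$,

$$|e|\le c_0|f_t(z)-\bar x_{t+1}|+c_1|v|,\qquad \nabla_uH_t(z)^\top v\ge\sigma|v|^2-c_2|e||v|, \tag{15}$$

with nonnegative constants satisfying $c_1c_2<\sigma$.

**Proposition 2.** *Let Assumptions 1 and 2 hold. Then (15) implies Assumption 3. Condition (15) holds in each of the following cases, where all constants are uniform in $t$.*

*(a) $f_t=a_t(x)+B_tu$ with $|a_t(x)-a_t(\bar x_t)|\ge|e|/c_0$ on $\mathcal X$, and $\ell_t$ is a function of $x$ plus a strongly convex function of $u$.*

*(b) $|f_t(x,\bar u_t)-\bar x_{t+1}|\ge|e|/c_0$ on $\mathcal X$, $p_t=0$, and $\ell_t$ is a strongly convex function of $u$ alone.*

*(c) The data arise by zero-order-hold sampling of $\dot x=a(x)+B(x)u$ and of a running cost that is uniformly strongly convex in $u$. These functions are $C^2$, and the sampling time $h$ is below a threshold that depends only on them, the constraint sets and a bound on $|p_t|$.*

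**Proof.** From (2) and (15),

$$(\sigma-c_1c_2)|v|^2\le r_t(z)+c_0c_2|f_t(z)-\bar x_{t+1}|\,|v|.$$

Together with the first inequality in (15), this gives Assumption 3.

By (3), $\nabla_uH_t(\bar z_t)^\top v\ge0$. The second inequality in (15) therefore holds if $H_t$ is $\sigma$-strongly convex in $u$ and $\nabla_uH_t$ is $c_2$-Lipschitz in $x$. In cases (a) and (b) we can take $c_2=0$, and the first inequality follows because $f_t$ is Lipschitz in $u$.

In case (c), $f=x+h\varphi_h(z)$ and, up to a constant, $\ell=h\psi_h(z)$. As $h\to0$, the functions $\varphi_h$ and $\psi_h$ converge in $C^2$ on compact sets to the vector field and the running cost. For small $h$ we can thus take $c_0=2$, $c_1=O(h)$, $c_2=O(h)$ and $\sigma$ a fixed positive multiple of $h$. Then $c_1c_2<\sigma$. $\square$

Case (b) with $\lambda=0$ gives a nonlinear, constrained version of Kleinman's theorem.

**Corollary 2.** *Let Assumption 1 hold with $\ell(u)=|u|^2$. Let the reference be any trajectory with $\bar u_t=0$ that is bounded away from the boundary of $\mathcal X$ and satisfies the inequality in Proposition 2(b). Under Assumption 4 with $p_t=0$, and (7), it is asymptotically stable and attracts every feasible state.*

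The uncontrolled system may have other equilibria, limit cycles or chaotic attractors, all of zero cost. The reference may itself be a chaotic trajectory.

The next result gives exponential stability and tolerates a small violation of (8).

**Theorem 4.** *Let Assumptions 1 and 2 and (15) hold. Use (TC) with $\alpha(s)=a_0s^2$ and $M=1$. Let the derivatives of $f_t$, $\ell_t$ and $V_t^f$ be uniformly Lipschitz near the reference. Then (11) holds with $\rho(s)=\rho_Ns^2$ for some $\rho_N>0$.*

*Suppose also that the reference is locally controllable, and that Definition 3 holds with $\ell_t(z)+\eta|z-\bar z_t|^2$ in place of $\ell_t(z)$, where $0\le\eta<\rho_N$. Then there are $C$ and $\vartheta\in(0,1)$ such that every closed-loop solution satisfies*

$$|z_t-\bar z_t|\le C\vartheta^{\,t-t_0}|e_{t_0}|.$$

**Proof.** Choose $\delta>0$ so that, when $D_t\le\delta$, the state and terminal constraints are inactive and the Lipschitz bounds apply. For such an optimal plan, define

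$$q_N=\nabla V^f_{t+N}(x_{N|t}),\qquad q_k=\nabla_x(\ell_{t+k}+q_{k+1}^\top f_{t+k})(z_{k|t}).$$

Put $v_k=u_{k|t}-\bar u_{t+k}$ and $\xi_k=|x_{k|t}-\bar x_{t+k}|+|q_k-p_{t+k}|$. Moving $u_{k|t}$ slightly towards $\bar u_{t+k}$ is feasible, so $\nabla_u(\ell_{t+k}+q_{k+1}^\top f_{t+k})(z_{k|t})^\top v_k\le0$. Hence

$$\nabla_uH_{t+k}(z_{k|t})^\top v_k\le C\xi_{k+1}|v_k|.$$

By (15), $|z_{k|t}-\bar z_{t+k}|\le C\xi_{k+1}$. By (3) and the recursion for $q_k$, also $\xi_k\le C\xi_{k+1}$. Since $\xi_N\le C|x_{N|t}-\bar x_{t+N}|$, we obtain $D_t\le C^{N+1}|x_{N|t}-\bar x_{t+N}|$. Proposition 1(a) now gives $g_t\ge\rho_ND_t^2$. For $D_t>\delta$, the same bound, with a smaller $\rho_N$ if necessary, follows from (11) because $D_t$ is bounded.

For the second part, $W_{t+1}-W_t\le-(\rho_N-\eta)D_t^2$. The argument for (14) applies with a quadratic remainder. Thus $W_t\to0$ as in Theorem 2. Moreover, $W_t\le C|e_t|^2$: near the reference this follows from $V_N\le V^f$, and elsewhere from boundedness. The tail sums $S_t=\sum_{k\ge t}|z_k-\bar z_k|^2$ therefore satisfy $S_t\le C|e_t|^2\le C(S_t-S_{t+1})$, so they decay geometrically. $\square$

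What can be lost without strictness is a rate that is uniform in $N$. The loss is described by the polynomials

$$\theta_k(s)=\sum_{j=0}^k\frac{k!}{j!}\binom{2k-1-j}{k-1}s^j.$$

The first three are $s+1$, $s^2+4s+6$ and $s^3+9s^2+36s+60$.

**Theorem 5.** *Let the hypotheses of the first part of Theorem 4 hold, with time-invariant $C^2$ data and terminal conditions. Let the reference be a minimal steady state with interior input and a controllable linearisation. Then the closed loop is $C^1$ near $\bar x$. As $N\to\infty$, its Jacobian $F_N$ at $\bar x$ converges to a matrix $F$ with spectrum in the closed unit disc.*

*If $\mu$ is an eigenvalue of $F$ with $|\mu|=1$ and Jordan blocks of sizes $k_1,\dots,k_b$, then the eigenvalues of $F_N$ that tend to $\mu$ are*

$$\mu\big(1+\zeta/N+o(1/N)\big),$$

*where $\zeta$ runs through the zeros of $\theta_{k_1}\cdots\theta_{k_b}$. All these zeros have negative real part. If a regular $C^1$ curve of equally cheap steady states passes through $\bar z$, then $1$ is an eigenvalue of $F$.*

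The proof is in Appendix A. With such a continuum of optimal steady states, the slowest time constant is asymptotically proportional to $N$. The factor depends only on the sizes of the Jordan blocks.

## 4. Extension to references with active state constraints

Optimal plans can merge with a reference on the boundary of $\mathcal X$, so Lemma 1 is not available there. Uniqueness of the optimal plan can take its place. Assumptions 1–4 are not imposed in this section.

**Theorem 6.** *Consider a periodic problem with continuous data and compact constraints. Use $x_{N|t}=\bar x_{t+N}$, $V^f=0$ and $M=1$. Let the system be dissipative with a storage function that is continuous at the reference. Suppose that, for some $\delta_0>0$, the optimal plan is unique and continuous in $x$ on the feasible states with $|x-\bar x_t|\le\delta_0$. Then the reference is asymptotically stable. If uniqueness and continuity hold on the whole feasible set, every feasible state is attracted.*

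**Proof.** Identity (9) and $g_t\ge0$ remain valid. Summing (8) along a plan gives $W_t\ge0$, and hence $\sum_tg_t\le W_{t_0}$. It also shows that the reference is the optimal plan from $\bar x_t$. By continuity, $W_{t_0}$ and the deviations in the first $N$ closed-loop steps tend to zero as $e_{t_0}\to0$.

We claim that for each $\epsilon>0$ there is a $\delta>0$ such that

$$\max_{t\le s<t+N}|e_s|\le\delta_0,\quad\sum_{s=t}^{t+N-2}g_s\le\delta\quad\Longrightarrow\quad|e_{t+N}|\le\epsilon.$$

Otherwise, periodicity, compactness and continuity give a limiting closed-loop segment on which these gains vanish and $|e_{t+N}|\ge\epsilon$. If $g_s=0$, the shifted plan is optimal at time $s+1$, so by uniqueness it is the plan used. The segment therefore follows its first plan for $N$ steps. This gives $e_{t+N}=0$, a contradiction.

Induction with $\epsilon\le\delta_0$ proves stability of the state, and $g_t\to0$ gives convergence. The inputs follow by continuity. For the last statement, take $\delta_0=\operatorname{diam}\mathcal X$. $\square$

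**Remark 3.** Consider a linear periodic system with polytopic constraints and strictly convex costs $\ell_t:\mathbb R^m\to\mathbb R$ of the input. The Lagrange multipliers of the periodic problem define an affine storage function for each optimal periodic trajectory (cf. Diehl et al., 2011). The optimal plan is unique by strict convexity. It is continuous because the polytope of feasible input sequences varies continuously with the feasible initial state. Theorem 6 therefore applies on the whole feasible set, without a state penalty.

## 5. Case study: a nonlinear water network

Let $x$ contain the volumes in the tanks of a WDN, and consider

$$x_{t+1}=x_t-\phi(x_t)+Bu_t-d_t.$$

The pump flows lie in a box and cost $\beta_t^\top u+u^\top Qu$, with $Q\succ0$. The prices $\beta_t$ and demands $d_t$ have period $T$. The $C^2$ function $\phi$ describes gravity flows between tanks. It conserves volume, $\mathbf 1^\top\phi=0$, and has Lipschitz constant less than one on $\mathcal X$. Problem (5) is in general nonconvex.

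Every $T$-periodic operation satisfies $\sum_{t=0}^{T-1}\mathbf 1^\top(Bu_t-d_t)=0$. Minimising the cost subject only to this balance and the input bounds gives a multiplier $\pi$ and the schedule

$$\bar u_t=\arg\min_{u\in\mathcal U}\ \beta_t^\top u+u^\top Qu-\pi\mathbf 1^\top Bu .$$

Suppose that this schedule has a $T$-periodic response in the interior of $\mathcal X$, and take any such response as the reference. Assumption 2 holds with $p_t=-\pi\mathbf 1$, and Proposition 2(a) gives (15). For $\lambda_t(x)=\pi\mathbf 1^\top(x-\bar x_t)$, the left-hand side of (8) equals $\pi\mathbf 1^\top B(u-\bar u_t)$. Thus (8) holds by the definition of $\bar u_t$.

If the schedule has a second admissible periodic response, for example one with a different stored volume, strictness with respect to the reference fails. Nevertheless, if the linearisation is reachable through the unsaturated pumps, Remark 1 and Theorem 4 apply. One-step EMPC then stabilises the chosen tank levels exponentially, for every horizon and from every feasible state. Its asymptotic pumping cost is exactly optimal.

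## 6. Conclusion

At a regular interior reference, EMPC with the terminal conditions considered here stays away from the reference only when doing so saves cost. Under local controllability, stability at all admissible horizons is therefore equivalent to minimality of the reference. Neither strict dissipativity nor a modified stage cost is needed, although long horizons may slow the convergence. The analysis assumes a nominal model and globally optimal plans. Appendix B shows that regularity, the condition $M\ge\nu$ and interiority cannot simply be omitted from Theorem 2.

## Appendix A. Proof of Theorem 5

**The quadratic problem.** Evaluate all derivatives at the reference. Let $(A,B)$ be the linearisation, $\mathcal Q(e,v)$ the quadratic form of $\nabla^2H$, and $P_0=\nabla^2V^f$. Linearising (15) shows that

$$\Theta=\begin{bmatrix}A&B\\H_{ux}&H_{uu}\end{bmatrix}$$

has trivial kernel. To second order, a plan from $\bar x+e_0$ costs

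$$p^\top e_0+\tfrac12\Big[\sum_{k<N}\mathcal Q(e_k,v_k)+e_N^\top P_0e_N\Big],\qquad e_{k+1}=Ae_k+Bv_k.$$

By the proof of Theorem 3, it costs at least $-\lambda(\bar x+e_0)=p^\top e_0+O(|e_0|^2)$. The bracket is therefore at least $-C|e_0|^2$, with $C$ independent of $N$.

Let $P$ be any symmetric matrix for which $\mathcal Q(e,v)+(Ae+Bv)^\top P(Ae+Bv)$ is bounded below in $v$ for each $e$. Then $R=H_{uu}+B^\top PB\succeq0$, and $Rv=0$ implies $(H_{xu}+A^\top PB)v=0$. This makes $(PBv,v)$ a null vector of $\Theta^\top$, so $R\succ0$. Let $v=Ke$ be the minimiser. If $(A+BK)e=0$, then $(e,Ke)$ is a null vector of $\Theta$. Hence $A+BK$ is invertible.

By induction, the Riccati iterates $P_N$ exist, and the cost of a plan has a positive definite Hessian in the inputs. By (13), optimal plans from states near $\bar x$ are near the reference. The implicit function theorem then shows that the feedback is $C^1$, that $V_N$ has Hessian $P_N$, and that $F_N$ is the closed-loop matrix of the quadratic problem.

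The $P_N$ decrease to a limit $P$, and $P_1\prec P_0$ by (6). The uniform lower bound passes to $P$, so the preceding argument applies to it. Thus $P$ solves the algebraic Riccati equation, and $F_N\to F=A+BK$. Put $\hat B=BR^{-1/2}$. Completing squares shows inductively that $G_N=(P_N-P)^{-1}$ exists and that

$$G_N=\sum_{l=1}^NF^{-l}\hat B\hat B^*(F^{-l})^*+F^{-N}G_0(F^{-N})^*,\qquad F_N=F-\hat B(F^{-1}\hat B)^*G_N^{-1}. \tag{A.1}$$

A left eigenvector $y$ of $F$ with eigenvalue outside the closed unit disc would keep $y^*G_Ny$ bounded. This contradicts $G_N^{-1}\to0$.

A tangent $(e,v)\ne0$ to a curve of zero-cost steady states satisfies $Ae+Bv=e$ and $\mathcal Q(e,v)=0$. Completing squares gives $v=Ke$. Hence $e\neq0$ and $Fe=e$.

**Scaling.** In complex coordinates, split $F$ into a Schur block $F_s$ and blocks $\mu(I+J)$, one for each eigenvalue with $|\mu|=1$, where $J$ is nilpotent. Let $B_\mu$ be the corresponding rows of $\hat B$.

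By controllability, $v\mapsto J^{j-1}B_\mu v$ maps $\mathbb C^m$ onto $\operatorname{im}J^{j-1}/\operatorname{im}J^j$. The kernels of these maps increase with $j$. Choose an orthonormal basis $v_i$ adapted to them, and let $k_i$ be the number of indices $j\ge1$ whose kernel does not contain $v_i$. The vectors $b_{ij}=J^{j-1}B_\mu v_i$, $1\le j\le k_i$, form a basis of the block, which we use as coordinates. The nonzero $k_i$ are the Jordan block sizes.

Let $S_N$ multiply $b_{ij}$ by $N^{j-1/2}$. Since $J^{k_i}B_\mu v_i\in\operatorname{im}J^{k_i+1}$,

$$NS_N^{-1}JS_N\to J_0,\qquad N^{1/2}S_N^{-1}B_\mu\to E.$$

Here $(J_0,E)$ consists of decoupled integrator chains of lengths $k_i$, driven by the orthonormal inputs $v_i$. Uniformly for $1\le l\le N$, the $\mu$-block of $S_N^{-1}F^{-l}\hat B$ is therefore

$$\mu^{-l}N^{-1/2}\big(\exp(-lJ_0/N)E+o(1)\big).$$

On the Schur block, take $S_N=F_s^{-N}$. By (A.1), $S_N^{-1}G_N(S_N^{-1})^*$ converges to a positive definite block diagonal matrix. Its $\mu$-block is

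$$\Gamma=\int_0^1\exp(-\tau J_0)EE^*\exp(-\tau J_0^*)\,d\tau .$$

The cross terms between distinct unit eigenvalues vanish by summation by parts. Those involving the Schur block are $O(N^{-1/2})$. The Schur block converges to a convergent Gramian series plus the corresponding block of $G_0$.

**The characteristic polynomial.** Put $\xi=\mu(1+s/N)$ and $k=\sum_ik_i$. By (A.1),

$$\det(\xi I-F_N)=\det(\xi I-F)\det\big(I+(F^{-1}\hat B)^*G_N^{-1}(\xi I-F)^{-1}\hat B\big).$$

The matrix $N^{1/2}S_N^{-1}F^{-1}\hat B$ converges, and the $\mu$-block of its limit is $\mu^{-1}E$. For $s\ne0$, the matrix $N^{-1/2}S_N^{-1}(\xi I-F)^{-1}\hat B$ tends to $\mu^{-1}(sI-J_0)^{-1}E$ in that block and to zero in the others. Hence, for some $c\ne0$,

$$N^k\det(\xi I-F_N)\to c\det(sI-J_0+EE^*\Gamma^{-1}).$$

The convergence is uniform on circles about the origin, and thus on discs. Hurwitz's theorem gives convergence of the zeros.

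The feedback $-E^*\Gamma^{-1}$ is the initial value of the minimum-energy input that steers $(J_0,E)$ to zero in unit time. For a controllable pair, this feedback is stabilising (Kleinman, 1970). For one chain $y^{(k_i)}=u$, the optimal $y(\tau)$ is a polynomial of degree less than $2k_i$ that is divisible by $(1-\tau)^{k_i}$. The coefficient of $\tau^{k_i}$ in $y(\tau)(1-\tau)^{-k_i}$ therefore vanishes. Written out, this is $\theta_{k_i}(d/d\tau)y(0)=0$. The closed-loop chain thus has characteristic polynomial $\theta_{k_i}$. $\square$

## Appendix B. The role of the assumptions

In each example the reference is the origin, and (8) holds with $\lambda=0$.

**Regularity.** Let $f=x+u$, $\ell=u^2(1-u^2)^2$ and $\mathcal X=\mathcal U=[-2,2]$. Condition (TC) holds with $V^f=x^2$ on $[-1,1]$ and $\kappa(x)=-x/2$. Assumption 3 fails at $(x,u)=(1,-1)$. For $N\ge2$, the inputs $(1,-1,0,\dots)$ from $0$ and $(0,-1,0,\dots)$ from $1$ cost nothing and are optimal. A closed-loop solution can therefore jump from $0$ to $1$ and remain there.

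**The condition $M\ge\nu$.** Multi-step implementations are also used with terminal equality constraints by Köhler et al. (2020). To see that one is needed here, put $\chi(s)=s(1-s)$ and consider

$$f((y,w),u)=(w,\ y+\chi(w)+u),\qquad\ell=u^2,$$

with $\mathcal X=[-2,2]^2$ and $\mathcal U=[-2,2]$. Assumptions 1–3 and (TE) hold with $p=0$ and $\nu=2$. Take $M=1$ and $N=3$. The plans from $(1,1)$ have inputs $(s-1,\,-1-\chi(s),\,-s)$ and cost $2+\chi(s)^2$. The choice $s=1$ is optimal and leaves the state at $(1,1)$. With (TC) instead, Theorem 2 gives convergence for $M=1$.

**Interiority.** Let $f=x+u$, $\mathcal X=[0,1]$, $\mathcal U=[-1,1]$ and $\ell=u^2+2\chi(x)$, and impose $x_{N|t}=0$. Assumption 3 holds with $p=0$. On $[0,1]$ we have $(x-y)^2+\chi(x)+\chi(y)\ge|x-y|$, so every plan from $1$ costs at least $1$. For $N\ge2$, waiting one step and then moving to $0$ attains this bound. A closed-loop solution can therefore remain at $1$.
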